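# Short Proofs for Communication-Efficient Federated Learning over MIMO Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning with compressed gradients relies on two guarantees: one for the reconstruction error at the server, and one for convergence in spite of that error. Jeon, Amiri, and Lee stated a theorem of each kind for multiple-input multiple-output (MIMO) multiple access channels (MACs). In this paper, we revisit both. We prove their convergence theorem at full strength from a single convexity inequality, with a weaker hypothesis and a smaller bound. Their reconstruction theorem cannot be proved as stated: we give settings in which every estimator violates it. We repair it, for the idealized decoder used in their proof and for a linear decoder, by multiplying one term by $1-\frac1{4R}$, where $R$ is the compression ratio. This factor is optimal. The repaired bound follows from one Gaussian integration by parts and has a version valid in finite dimensions.

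**Index Terms.** Federated learning, gradient reconstruction, compressed sensing, inexact stochastic gradient descent, linear estimation.

## I. Introduction

Federated learning trains a model at a parameter server (PS) from gradients computed by devices that keep their own data [2]. Over a wireless uplink, the cost of sending these gradients can be lowered by random projection [3] and by simultaneous transmission [4]. Jeon, Amiri, and Lee [1] combine the two over a MIMO MAC. Their receiver separates the devices by minimum mean-square-error (MMSE) detection and then recovers each gradient by message passing.

The analysis in [1] has two results. The first, [1, Theorem 1], bounds the mean-square error (MSE) of the reconstructed gradient. Its proof passes through a central limit approximation, state evolution [5], and a comparison with the linear MMSE estimator; a similar comparison appears in [6]. The second, [1, Theorem 2], gives an $\mathcal O(1/\sqrt T)$ rate for stochastic gradient descent (SGD) when the relative reconstruction error is small.

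SGD with inexact gradients has been studied extensively. The usual argument, followed in [1], [7], [8], makes two estimates of the update direction: a lower bound on its correlation with the true gradient and an upper bound on its second moment. The closest short argument we know is the descent lemma of Ajalloeian and Stich [9]. As shown in Sec. III-B, it does not cover all the learning rates allowed in [1]. On the estimation side, the large-system linear MMSE for random matrices was found by Tse and Hanly [10] and by Verdú and Shamai [11]. Gaussian integration by parts, combined with the Poincaré inequality, is a standard route to such limits [12]. We use these tools and claim no novelty for them.

In this work, we give self-contained treatments of both results. Our contributions are as follows:

- We prove [1, Theorem 2] by writing the error of one step as a convex combination of two vectors. One inequality then replaces both of the usual estimates. The proof needs only a mean-square bound on the reconstruction error and improves the constant.
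- We show that [1, Theorem 1] is false as stated, whichever reconstruction algorithm is used.
- We prove a corrected bound with the optimal constant, using neither a central limit approximation nor state evolution. The bound concerns the posterior-mean decoder, which the proof in [1] substitutes for message passing, and a linear decoder. We do not claim it for message passing under inter-device interference.

*Notation:* Boldface letters are vectors and matrices. We write $(\cdot)^{\sf T}$ for the transpose, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-one vector. IID means independent and identically distributed.

## II. System Model

In this section, we recall the parts of the model of [1] that enter the analysis.

### A. Federated Learning Framework

A PS with $U$ antennas and $K$ single-antenna devices minimize a loss $F$ on $\mathbb R^{BN}$. In round $t$, device $k$ holds a sparsified gradient $\mathbf g_k^{(t)}$. The PS wants $\mathbf g_{\rm avg}^{(t)}=\sum_k\rho_k\mathbf g_k^{(t)}$, where $\rho_k\ge0$ and $\sum_k\rho_k=1$. It forms $\hat{\mathbf g}_{\rm avg}^{(t)}=\sum_k\rho_k\hat{\mathbf g}_k^{(t)}$ from its reconstructions and, starting from a fixed $\mathbf w_1$, sets

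$$
\mathbf w_{t+1}=\mathbf w_t-\eta_t\hat{\mathbf g}_{\rm avg}^{(t)}. \tag{1}
$$

We drop the index $t$ until Sec. III-B.

### B. Uplink Transmission at Wireless Devices

Device $k$ arranges its gradient into sub-vectors $\mathbf g_{k,1},\dots,\mathbf g_{k,B}\in\mathbb R^N$. Each model parameter thus occupies a *slot* $(b,n)$, which may depend on the device. Let $J$ be the largest number of parameters that two distinct devices place in the same slot, with $J=0$ if $K=1$. The proof in [1] supposes that simultaneously transmitted parameters differ, which is the case $J=0$.

The measurement matrix $\mathbf A\in\mathbb R^{M\times N}$ has IID $\mathcal N(0,1/M)$ entries, and $R=N/M\ge1$. For block $b$, the PS receives

$$
\mathbf Y_b=\sum_{k=1}^K\tilde{\mathbf h}_k(\mathbf A\mathbf g_{k,b})^{\sf T}+\mathbf Z_b. \tag{2}
$$

Here $\tilde{\mathbf h}_k=\sqrt{P_k}\,\mathbf h_k\in\mathbb R^U\setminus\{\mathbf 0\}$ is the channel scaled by the transmit power, and $\mathbf Z_b$ has IID $\mathcal N(0,\sigma^2)$ entries with $\sigma^2>0$.

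As in the analysis of [1], channels and powers are treated as known constants. The sub-vectors, the noise matrices, and $\mathbf A$ are mutually independent. The entries of $\mathbf g_{k,b}$ are IID with a known distribution of variance $\zeta_{k,b}>0$. Known means can be subtracted at the PS, so we take them to be zero.

### C. Uplink Reception at Parameter Server

With one turbo iteration, the detector of [1] uses the prior variances $R\zeta_{k,b}$. Its output for device $k$ is a known nonzero multiple of

$$
\mathbf v_{k,b}=\mathbf Y_b^{\sf T}\mathbf C_b^{-1}\tilde{\mathbf h}_k,
\qquad
\mathbf C_b=\sigma^2\mathbf I+R\sum_{j}\zeta_{j,b}\tilde{\mathbf h}_j\tilde{\mathbf h}_j^{\sf T}. \tag{3}
$$

Define

$$
\nu_{k,b}=\Big[\tilde{\mathbf h}_k^{\sf T}\big(\mathbf C_b-R\zeta_{k,b}\tilde{\mathbf h}_k\tilde{\mathbf h}_k^{\sf T}\big)^{-1}\tilde{\mathbf h}_k\Big]^{-1}. \tag{4}
$$

This is the quantity that [1] writes out in an eigenbasis. The Sherman–Morrison formula gives

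$$
\tilde{\mathbf h}_k^{\sf T}\mathbf C_b^{-1}\tilde{\mathbf h}_k=\frac1{R\zeta_{k,b}+\nu_{k,b}}. \tag{5}
$$

The receiver next applies message passing to $\mathbf v_{k,b}$. The proof in [1] assumes that state evolution has a unique fixed point and identifies the output with $\mathbb E[\mathbf g_{k,b}\mid\mathbf v_{k,b},\mathbf A]$. We call this estimate the *Bayes decoder*. The *linear decoder* is the best estimate that is linear in $\mathbf v_{k,b}$ for given $\mathbf A$.

## III. Performance Analysis

In this section, we first settle the reconstruction bound and then prove the convergence theorem. The two parts are logically independent.

### A. Reconstruction Error Analysis

For a real number $\theta$, put

$$
\mathcal B(\theta)=\sum_{k=1}^K\sum_{b=1}^B\rho_k^2\,\zeta_{k,b}\left(1-\frac{\theta\,\zeta_{k,b}}{R\zeta_{k,b}+\nu_{k,b}}\right). \tag{6}
$$

The assertion of [1, Theorem 1] is that $\mathbb E\|\mathbf g_{\rm avg}-\hat{\mathbf g}_{\rm avg}\|^2\le N\mathcal B(1)$ as $N\to\infty$ with $N/M\to R$. Its proof replaces $\mathbf A\mathbf A^{\sf T}$ by $R\mathbf I$ inside a matrix inverse. That approximation holds entrywise but not for the eigenvalues, since $\frac1M\mathbb E\|\mathbf A\mathbf A^{\sf T}-R\mathbf I\|_F^2=R(M+1)/M$ does not vanish. The next lemma takes the place of this step.

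**Lemma 1.** *For $\tau>0$, let $X={\sf Tr}[\mathbf A^{\sf T}(\mathbf A\mathbf A^{\sf T}+\tau\mathbf I)^{-1}\mathbf A]$. Then*

$$
\mathbb E[X]\ge\frac{N\theta_N}{R+\tau},\qquad \theta_N=1-\frac{M+1}{4N}. \tag{7}
$$

*If $N\to\infty$ and $N/M\to R$, then $\mathbb E[X]/N$ tends to the unique $q\in(0,1/R)$ satisfying*

$$
(R+\tau)q=1-q+Rq^2. \tag{8}
$$

*Proof:* See Appendix A.

Equation (8) is the fixed-point equation of [10], [11]. Only (7) is needed for the upper bound, which we now state.

**Theorem 1.** *Let $N\ge2$ and $\zeta_{\max}=\max_{k,b}\zeta_{k,b}$. Both the Bayes decoder and the linear decoder satisfy*

$$
\mathbb E\|\mathbf g_{\rm avg}-\hat{\mathbf g}_{\rm avg}\|^2\le N\mathcal B(\theta_N)+(4B+J)\zeta_{\max}. \tag{9}
$$

*In particular, let $N\to\infty$, $N/M\to R$, and $J=o(N)$, with the other parameters fixed. Then the limit superior of the MSE divided by $N$ is at most $\mathcal B\big(1-\frac1{4R}\big)$.*

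*Proof:* See Appendix B.

Theorem 1 keeps the form of the bound in [1], and the correction factor is $0.95$ at $R=5$. The following result shows that the factor cannot be improved and that some restriction on $J$ is needed.

**Proposition 1.** *Let $B=U=1$, and consider any estimator of $\mathbf g_{\rm avg}$ based on $(\mathbf Y_1,\mathbf A)$.*

*(a) Let $K=1$, with $\mathcal N(0,\zeta)$ gradient entries. For every $R\ge1$ and every noise level,*

$$
\liminf_{N\to\infty,\;N/M\to R}\ \frac1N\,\mathbb E\|\mathbf g_{\rm avg}-\hat{\mathbf g}_{\rm avg}\|^2>\mathcal B(1).
$$

*If $\nu_{1,1}=(R-\frac12)\zeta$, the left side is at least $\mathcal B\big(1-\frac1{4R}\big)$.*

*(b) Let $K=2$, $\rho_1=\rho_2=\frac12$, and $\tilde{\mathbf h}_2=-\tilde{\mathbf h}_1$. Suppose that the devices use the same slots and the same symmetric distribution of variance $\zeta$, which may be arbitrarily sparse. Then, for every $N$, the MSE is at least $N\zeta/2>N\mathcal B(1)$.*

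*Proof:* See Appendix C.

The Gaussian distribution belongs to the Bernoulli Gaussian-mixture family of [1], so part (a) refutes [1, Theorem 1] even without interference. For example, take $R=\zeta=\nu_{1,1}=1$. The claimed MSE per entry is $0.5$, the best achievable limit is $(\sqrt5-1)/2\approx0.618$, and Theorem 1 gives $0.625$.

**Remark 1 (Message Passing):** Let $K=B=1$, $\zeta_{1,1}=1$, and $\nu=\nu_{1,1}$. Let ${\sf mmse}(\gamma)$ be the MMSE of one gradient entry in Gaussian noise of variance $1/\gamma$. Consider the approximate message passing iteration of [5], started at zero, with posterior-mean denoisers. Assume that these are Lipschitz, as they are for a Bernoulli–Gaussian distribution. By [5, Theorem 1], the squared error per entry after $i$ iterations converges almost surely to $m_i$, where

$$
m_0=1,\qquad m_{i+1}={\sf mmse}\big(1/(\nu+Rm_i)\big).
$$

Put $\bar q=1-\limsup_i m_i$. The linear bound ${\sf mmse}(\gamma)\le1/(1+\gamma)$ gives $\bar q\ge1/(1+\nu+R-R\bar q)$. Hence

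$$
(R+\nu)\bar q\ge1-\bar q+R\bar q^2\ge1-\frac1{4R},
$$

so the corrected bound holds here without any uniqueness assumption.

Sparsity does not rescue the uncorrected bound. For a symmetric unit-variance distribution with all moments finite, ${\sf mmse}(\gamma)=1-\gamma+\gamma^2+\mathcal O(\gamma^3)$ as $\gamma\to0$ [13, Eq. (61)]. As $\nu\to\infty$, this gives first $m_i=1-\mathcal O(1/\nu)$ and then

$$
m_{i+1}=1-\frac1{R+\nu}+\frac1{\nu^2}+\mathcal O(\nu^{-3}),
$$

uniformly in $i$. This exceeds $\mathcal B(1)$ for large $\nu$. With several devices, the residual interference depends on $\mathbf A$, so this recursion does not apply in general.

### B. Convergence Rate Analysis

We work under the two assumptions of [1].

**Assumption 1:** The gradient $\nabla F$ is $\beta$-Lipschitz, and $F\ge F^\star$ for a constant $F^\star$.

**Assumption 2:** There is a constant $\psi>0$ such that, in every round,

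$$
\mathbb E\big[\mathbf g_{\rm avg}^{(t)}\,\big|\,\mathbf w_t\big]=\nabla F(\mathbf w_t),\qquad
\mathbb E\big[\|\mathbf g_{\rm avg}^{(t)}-\nabla F(\mathbf w_t)\|^2\,\big|\,\mathbf w_t\big]\le\psi\|\nabla F(\mathbf w_t)\|^2 .
$$

**Theorem 2.** *Let Assumptions 1–2 hold. Suppose that a constant $0\le\epsilon<\frac1{1+\psi}$ satisfies*

$$
\mathbb E\|\hat{\mathbf g}_{\rm avg}^{(t)}-\mathbf g_{\rm avg}^{(t)}\|^2\le\epsilon\,\mathbb E\|\mathbf g_{\rm avg}^{(t)}\|^2,\qquad 1\le t\le T. \tag{10}
$$

*Put $c_1=\frac{1-\epsilon(1+\psi)}2$. If $\eta_t=\eta/\sqrt t$ with $0<\eta\le\frac1{2\beta}$ and $\eta<\frac{c_1}{\beta\psi}$, then*

$$
\mathbb E\left[\frac1T\sum_{t=1}^T\|\nabla F(\mathbf w_t)\|^2\right]\le\frac1{\sqrt T}\cdot\frac{F(\mathbf w_1)-F^\star}{c_1\eta-\beta\psi\eta^2}. \tag{11}
$$

*Proof:* See Appendix D.

Theorem 2 contains [1, Theorem 2]. That theorem assumes $\|\hat{\mathbf g}_{\rm avg}^{(t)}-\mathbf g_{\rm avg}^{(t)}\|^2\le\epsilon_{\max}\|\mathbf g_{\rm avg}^{(t)}\|^2$ in every round. Since $\epsilon_{\max}$ stands outside the expectation in its conclusion, it is a deterministic bound, and (10) holds with $\epsilon=\epsilon_{\max}$. The conclusion in [1] is (11) with $\beta\psi$ replaced by $c_2=\beta(1+\epsilon)(1+\psi)$, for $0<\eta<c_1/c_2$. As $c_2>\beta\psi$ and $c_1/c_2\le\frac1{2\beta}$, every such $\eta$ is allowed in Theorem 2, and (11) is the smaller bound. It also stays finite as $\eta\to c_1/c_2$, where the bound in [1] diverges.

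**Remark 2 (Threshold and Learning Rates):** Take $F(\mathbf w)=\frac12\|\mathbf w\|^2$ on $\mathbb R^2$, and let $\mathbf w^\perp$ be $\mathbf w$ rotated by a right angle. With a fresh fair sign in each round, set

$$
\mathbf g_{\rm avg}=\mathbf w\pm\sqrt\psi\,\mathbf w^\perp,\qquad
\hat{\mathbf g}_{\rm avg}=\mathbf g_{\rm avg}-r\mathbf w,\qquad r=\sqrt{\epsilon(1+\psi)}.
$$

The normalized squared error is exactly $\epsilon$. If $r=1$, every step is orthogonal to $\mathbf w$ and $\|\mathbf w_t\|$ never decreases. Thus the threshold $\frac1{1+\psi}$ is sharp.

The descent lemma of [9] requires $\eta_t\le1/(\beta(1+M_0))$, where $M_0$ bounds the variance of the update direction relative to its squared mean. Here $M_0=\psi/(1-r)^2$. As $r\uparrow1$, that lemma allows learning rates of order $(1-r)^2$, whereas [1] and Theorem 2 allow rates of order $1-r$.

## IV. Conclusion

In this paper, we have revisited the two theorems of [1]. We have derived the convergence theorem, in a stronger form, from one convexity inequality. We have shown that the reconstruction theorem fails as stated, and we have proved a replacement whose constant $1-\frac1{4R}$ is optimal. A direction for future work is to analyze message passing when the interfering devices share the measurement matrix.

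## Appendix A: Proof of Lemma 1

We use two standard facts [12]. If $\varphi$ is a continuously differentiable function of $\mathbf A$ with polynomially bounded gradient, then

$$
\mathbb E[A_{mn}\varphi]=\frac1M\mathbb E\Big[\frac{\partial\varphi}{\partial A_{mn}}\Big],
\qquad
{\sf Var}(\varphi)\le\frac1M\mathbb E\|\nabla\varphi\|_F^2 .
$$

Let $\mathbf Q=(\mathbf A\mathbf A^{\sf T}+\tau\mathbf I)^{-1}$. Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $\mathbf A\mathbf A^{\sf T}$, and put $p_i=\lambda_i/(\lambda_i+\tau)\in[0,1)$. Then

$$
X=\sum_ip_i,\qquad \tau\,{\sf Tr}\,\mathbf Q=M-X,\qquad \tau\|\mathbf Q\mathbf A\|_F^2=\sum_ip_i(1-p_i).
$$

Differentiating the inverse gives

$$
\frac{\partial(\mathbf Q\mathbf A)_{mn}}{\partial A_{mn}}=Q_{mm}\big(1-(\mathbf A^{\sf T}\mathbf Q\mathbf A)_{nn}\big)-(\mathbf Q\mathbf A)_{mn}^2 .
$$

Integrating by parts in $X=\sum_{m,n}A_{mn}(\mathbf Q\mathbf A)_{mn}$ therefore yields

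$$
M\,\mathbb E[X]=\mathbb E\big[(N-X)\,{\sf Tr}\,\mathbf Q-\|\mathbf Q\mathbf A\|_F^2\big].
$$

Multiply by $\tau/M$ and rearrange to obtain

$$
(R+\tau)\,\mathbb E[X]=N-\mathbb E\left[M\cdot\frac XM\Big(1-\frac XM\Big)+\frac1M\sum_ip_i(1-p_i)\right]. \tag{12}
$$

Since $x(1-x)\le\frac14$, the bracket is at most $(M+1)/4$. This proves (7).

For the limit, $\nabla X=2\tau\mathbf Q^2\mathbf A$, so

$$
\|\nabla X\|_F^2=\sum_i4p_i(1-p_i)\frac{\tau}{(\lambda_i+\tau)^2}\le\frac M\tau
\quad\text{and}\quad {\sf Var}(X)\le\frac1\tau .
$$

Dividing (12) by $N$ now shows that every limit point of $\mathbb E[X]/N\in[0,M/N]$ solves (8). The quadratic $Rq^2-(R+\tau+1)q+1$ is positive at $0$ and negative at $1/R$, so it has exactly one root between them. ∎

## Appendix B: Proof of Theorem 1

*One device.* Fix $k$ and $b$, and drop the index $b$. Put $\mathbf f=\mathbf C^{-1}\tilde{\mathbf h}_k$ and $\omega=\mathbf f^{\sf T}\tilde{\mathbf h}_k>0$. By (2) and (3),

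$$
\mathbf v_k=\mathbf A\sum_j(\mathbf f^{\sf T}\tilde{\mathbf h}_j)\,\mathbf g_j+\mathbf Z^{\sf T}\mathbf f .
$$

Set $a=\sum_j\zeta_j(\mathbf f^{\sf T}\tilde{\mathbf h}_j)^2$ and $\tau=\sigma^2\|\mathbf f\|^2/a$, so that $a(R+\tau)=\mathbf f^{\sf T}\mathbf C\mathbf f=\omega$. Given $\mathbf A$,

$$
{\sf Cov}(\mathbf v_k)=a(\mathbf A\mathbf A^{\sf T}+\tau\mathbf I),\qquad
{\sf Cov}(\mathbf g_k,\mathbf v_k)=\zeta_k\omega\mathbf A^{\sf T}.
$$

The linear decoder thus has conditional MSE $N\zeta_k-\zeta_k^2\omega^2X/a$, and the Bayes decoder does no worse. By (7) and (5), either decoder satisfies

$$
\mathbb E\|\mathbf g_k-\hat{\mathbf g}_k\|^2\le N\zeta_k-N\theta_N\zeta_k^2\omega
=N\zeta_k\left(1-\frac{\theta_N\zeta_k}{R\zeta_k+\nu_k}\right). \tag{13}
$$

Weighting by $\rho_k^2$ and summing over devices and blocks gives the term $N\mathcal B(\theta_N)$.

*Cross terms.* Let $\mathbf e_{k,b}=\mathbf g_{k,b}-\hat{\mathbf g}_{k,b}$. Given $\mathbf A$, either error has mean zero and is the residual of an orthogonal projection. Hence $\mathbb E[(\mathbf x^{\sf T}\mathbf e_{k,b})^2]\le\zeta_{\max}\|\mathbf x\|^2$ for every fixed $\mathbf x$.

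Fix devices $j\ne k$ and a model parameter. We bound the expected product of their errors on that parameter in three cases.

1. If the two slots coincide, it is at most $\zeta_{\max}$ by Cauchy–Schwarz. There are at most $J$ such parameters.
2. If the slots lie in different blocks, it is zero, because the errors are independent and centered given $\mathbf A$.
3. If the slots are $(b,n)$ and $(b,n')$ with $n\ne n'$, it is a number $\kappa$ that does not depend on $(n,n')$. Indeed, applying one permutation to the columns of $\mathbf A$ and to the entries of all sub-vectors preserves their joint distribution, fixes $\mathbf Y_b$, and permutes the errors. By Cauchy–Schwarz,
$$
N(N-1)\kappa=\mathbb E\big[(\mathbf 1^{\sf T}\mathbf e_{j,b})(\mathbf 1^{\sf T}\mathbf e_{k,b})\big]-\mathbb E\big[\mathbf e_{j,b}^{\sf T}\mathbf e_{k,b}\big]\le2N\zeta_{\max},
$$
so $\kappa\le4\zeta_{\max}/N$.

The sum over all $BN$ parameters is at most $(4B+J)\zeta_{\max}$. Since $\sum_{j\ne k}\rho_j\rho_k\le1$, (9) follows. The limit statement holds because $\theta_N\to1-\frac1{4R}$. ∎

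## Appendix C: Proof of Proposition 1

(a) The PS observes a multiple of $\mathbf A\mathbf g+\mathbf z$, where $\mathbf z$ is white Gaussian noise of variance $\nu=\nu_{1,1}$. Given $\mathbf A$, the signal and the observation are jointly Gaussian, so the linear decoder is optimal among all estimators. Its MSE is $\zeta(N-\mathbb E[X])$ with $\tau=\nu/\zeta$. By Lemma 1 and (6), the MSE per entry tends to

$$
\zeta(1-q)=\mathcal B\big((R+\tau)q\big)=\mathcal B\big(1-q(1-Rq)\big).
$$

This exceeds $\mathcal B(1)$, since $0<q<1/R$ and $\mathcal B$ is strictly decreasing. If $\tau=R-\frac12$, then $q=\frac1{2R}$ solves (8), and the limit is $\mathcal B\big(1-\frac1{4R}\big)$.

(b) The map $(\mathbf g_1,\mathbf g_2)\mapsto(-\mathbf g_2,-\mathbf g_1)$ preserves the joint distribution, fixes $\mathbf Y_1$, and negates $\mathbf g_{\rm avg}$. Hence $\mathbb E[\mathbf g_{\rm avg}\mid\mathbf Y_1,\mathbf A]=\mathbf 0$. Every estimator therefore has MSE at least $\mathbb E\|\mathbf g_{\rm avg}\|^2=N\zeta/2=N\mathcal B(0)>N\mathcal B(1)$. ∎

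## Appendix D: Proof of Theorem 2

Fix $t$, and write $\mathbf d=\nabla F(\mathbf w_t)$, $D=\mathbb E\|\mathbf d\|^2$, and $s=\beta\eta_t\le\frac12$. Decompose $\mathbf g_{\rm avg}^{(t)}=\mathbf d+\boldsymbol\xi$ and $\hat{\mathbf g}_{\rm avg}^{(t)}=\mathbf d+\boldsymbol\xi+\mathbf e$. Assumption 2 and (10) give

$$
\mathbb E[\mathbf d^{\sf T}\boldsymbol\xi]=0,\qquad \mathbb E\|\boldsymbol\xi\|^2\le\psi D,\qquad \mathbb E\|\mathbf e\|^2\le\epsilon(1+\psi)D .
$$

By induction on $t$, the iterates have finite second moments, so all expectations below are finite.

Smoothness, with the square completed, reads

$$
2\beta\,[F(\mathbf w_{t+1})-F(\mathbf w_t)]\le\|\mathbf d-s\hat{\mathbf g}_{\rm avg}^{(t)}\|^2-\|\mathbf d\|^2. \tag{14}
$$

The vector on the right is a convex combination:

$$
\mathbf d-s\hat{\mathbf g}_{\rm avg}^{(t)}=(1-s)\Big(\mathbf d-\frac s{1-s}\boldsymbol\xi\Big)+s(-\mathbf e).
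$$

Convexity of the squared norm gives

$$
\mathbb E\|\mathbf d-s\hat{\mathbf g}_{\rm avg}^{(t)}\|^2\le\Big(1-s+\frac{\psi s^2}{1-s}+s\epsilon(1+\psi)\Big)D\le(1-2c_1s+2\psi s^2)D. \tag{15}
$$

Combining (14) and (15), and using $\eta/\sqrt T\le\eta_t\le\eta$, we obtain

$$
\mathbb E[F(\mathbf w_t)-F(\mathbf w_{t+1})]\ge\eta_t(c_1-\beta\psi\eta_t)D\ge\frac{c_1\eta-\beta\psi\eta^2}{\sqrt T}\,\mathbb E\|\nabla F(\mathbf w_t)\|^2 .
$$

Summed over $t=1,\dots,T$, the left side is at most $F(\mathbf w_1)-F^\star$. This proves (11). ∎

## References

[1] Y.-S. Jeon, M. M. Amiri, and N. Lee, "Communication-efficient federated learning over MIMO multiple access channels," arXiv:2206.05723, 2022.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, vol. 68, 2020.

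[4] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 19, no. 3, 2020.

[5] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011; arXiv:1001.3448.

[6] Y. Oh, N. Lee, Y.-S. Jeon, and H. V. Poor, "Communication-efficient federated learning via quantized compressed sensing," arXiv:2111.15071, 2021.

[7] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Rev.*, vol. 60, no. 2, 2018.

[8] Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik, "A guide through the zoo of biased SGD," arXiv:2305.16296, 2023.

[9] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[10] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

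[11] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[12] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, "A new approach for capacity analysis of large dimensional multi-antenna channels," arXiv:cs/0612076, 2006.

[13] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011; arXiv:1004.3332.
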